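# How Many Horizons Can Be Hard? Active Roll-outs in Arbitrary MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Markov decision process (MDP) with irreversible actions, a learner can protect herself by spending time steps on simulated roll-outs. The known guarantee for this model rests on structural assumptions. Some restriction seems unavoidable, since for every horizon there is a four-state MDP that forces linear regret. That MDP, however, depends on the horizon. We ask at how many horizons a *single* MDP can be hard. We give an algorithm that, in every MDP with $S$ states and $A$ actions, has active regret $\mathfrak R_T\le\varepsilon T$ for all horizons $T$ outside $O(SA\log(SA/\varepsilon))$ dyadic intervals. This count is optimal for small $\varepsilon$. We also show that the minimax value of $\sum_{T\le n}\mathfrak R_T/T^2$, for which the trivial bound is of order $\ln n$, lies asymptotically between $(S-1)(A-1)\ln\ln n$ and $S(A+2)\ln\ln n$. No diameter, bias span, action gap or minimal transition probability enters these bounds.

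**Keywords:** Reinforcement learning, Active regret, Multi-chain MDP, Time scales, Minimax bounds.

## 1. Introduction

A learner who lives through a single trajectory cannot find out that an action is fatal by trying it. Maillard, Mann, Ortner and Mannor (2019) therefore let her request roll-outs from her current state, each simulated transition costing one unrewarded time step. They call the resulting loss the *active regret* and give a bound of order $\sqrt T$, up to logarithms. The bound requires a mobility assumption, and it depends on a local diameter, on the sharpness of the action gaps and on the smallest transition probability.

To see why such quantities appear, let the initial state have two one-way doors, each opening into a room that pays 1 per step. One room has a *leak*: with probability $q$ per step it drops the learner into an absorbing state that pays 0. If $q=1/T$, then with constant probability no roll-out reveals which room leaks, and every learner has regret $\Omega(T)$.

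**Motivation** In this example, the leak is irrelevant when $T\ll1/q$ and cheap to find when $T\gg1/q$. The MDP is hard at one time scale only. This suggests the following question.

> If nothing is assumed about the MDP, at how many horizons can it force a large active regret?

Equivalently, the adversary must choose the MDP before the horizon is drawn. The answer turns out to be about one time scale per state-action pair.

**Previous work** Regret bounds without external information concern communicating or weakly communicating MDPs, and scale with the diameter or the bias span (Jaksch et al., 2010; Zamir et al., 2026). For multi-chain MDPs with a generative model, Zurek and Chen (2024) determine the sample complexity in terms of the bias span and a transient time. Neither is bounded by a function of $S$ and $A$. Kosoy (2019) and Plaut et al. (2025) avoid traps with the help of a mentor. We know of no nontrivial bound on active regret that is uniform over all MDPs of a given size.

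The closest techniques come from horizon-free episodic learning, where a near-optimal policy is found from a number of episodes that does not depend on the horizon (Li et al., 2021; Zhang et al., 2022; Zhou et al., 2026). These guarantees use many full episodes, whereas our learner can afford only a small fraction of one. Our exploration scheme follows ideas of Zhang et al. (2022): trust a transition once it has been seen often, and collect samples with stationary policies of a discounted model. Stability under relative errors in transition probabilities goes back at least to O'Cinneide (1993) and Solan (2003). Lemma 10, which we use for that purpose, is a discrete Tanaka inequality, related to the total deviation bound of Zhou et al. (2026).

Organizing the time scales of a Markov chain by spanning forests is classical (Freidlin and Wentzell, 1984). Obtaining an assumption-free guarantee at a random time scale is the idea behind selective prediction (Drucker, 2013; Qiao and Valiant, 2019).

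**Why counting time scales is difficult** There are up to $S^2A$ transitions, and each becomes visible to roll-outs at its own scale. To get down to $SA$ hard scales, we must show that the learner usually does well even though her trajectory contains transitions that she has never seen. The reason is that an unseen transition cannot remain dangerous for free. As the horizon grows, either it occurs more and more often, which ties its endpoints together, or the frequency at which its action can be played decreases. Only $S-1$ ties matter, and each of the $SA$ frequencies has a limited relevant range.

**Contribution and outline** Section 2 defines the *critical octaves* of an MDP. Section 3 presents the algorithm **SCOUT**, and Section 4 states the upper and lower bounds. Section 5 counts the critical octaves and bounds the regret outside them. Section 6 proves the lower bounds.

## 2. Setup and Notations

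**Setting** Fix $S,A\ge2$. An MDP $M$ has a state set $\mathcal S$ of size $S$, an action set $\mathcal A$ of size $A$, an initial state $s_1$, a kernel $p$, and rewards in $[0,1]$ with means $\mu(s,a)$. The learner knows $\mathcal S,\mathcal A,s_1$ and the horizon $T$, and she may randomize. At any time she can do one of two things.

1. Execute an action, collect its reward and move.
2. Observe a roll-out from her current state, with a policy and stopping rule of her choice. Each simulated transition takes one time step, earns nothing and leaves her state unchanged.

A *transition* is a triple $e=(s,a,y)$ with $p_e:=p(y|s,a)>0$, where $y=s$ is allowed. For $f:\mathcal S\to\mathbb R$ we write $\nabla_ef=f(y)-f(s)$ and

$$Lf(s,a)=\sum_yp(y|s,a)\big(f(y)-f(s)\big),\qquad \Gamma f(s,a)=\sum_yp(y|s,a)\big|f(y)-f(s)\big|.$$

### 2.1 Regret Definition

Let $V_T$ be the optimal $T$-step value. The *active regret* $\mathfrak R_T$ is $V_T(s_1)$ minus the learner's expected reward in $T$ time steps. The *relative regret* is $\rho_T=\mathfrak R_T/T\in[0,1]$.

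The *logarithmic length* of a set $I$ of horizons is $\sum_{T\in I}1/T$. For $j\ge0$, *octave $j$* consists of the integers in $(2^{j-1},2^j]$. For $j\ge1$ its logarithmic length is at most $\ln2$. For a given learner and MDP, we study

$$\mathfrak I_n=\sum_{T\le n}\frac{\rho_T}{T},\qquad\qquad\mathfrak H_\varepsilon=\sum_{T:\ \rho_T>\varepsilon}\frac1T .$$

Up to a normalization by about $\ln n$, the first is the expected relative regret at a log-uniform horizon. The second measures the set of hard horizons. Each horizon is a separate run, and no data are shared between runs.

### 2.2 Measures of Complexity

The following quantities serve the analysis only.

**Roll-out times** Let $M^\circ$ be $M$ with an additional action, *restart*, that leads to $s_1$ in one step. A trajectory of $M^\circ$ can be produced by successive roll-outs from $s_1$. For a state or transition $z$ of $M$, let $d(z)\in[1,\infty]$ be one plus the minimal expected time to observe $z$ in $M^\circ$, starting from $s_1$. In particular $d(s_1)=1$.

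**Visit counts** Let $G_t(s,a)$ be the maximal expected number of plays of $(s,a)$ in $t$ steps of $M$, starting from $s$. By the Markov property, it bounds this expectation from any other starting state too. Hence

$$1\le G_t(s,a)\le G_{2t}(s,a)\le2G_t(s,a).\tag{1}$$

For $e=(s,a,y)$, put $g_t(e)=p_eG_t(s,a)$. This is the maximal expected number of occurrences of $e$ in $t$ steps.

**Definition 1** *Fix integers $u\ge0$ and $\ell\ge1$. At octave $j$:*

- *A state $s$ is* near *if $d(s)\le2^{j-u-\ell}$, and* far *if $d(s)\ge2^{j+\ell}$. Pairs and transitions out of a near state are also called near.*
- *A near transition $e$ is* rare *if $d(e)>2^{j-u-\ell+2}$.*
- *A transition $e=(s,a,y)$ is* harmless *if $g_{2^j}(e)\le2^{-\ell}$, or if $s$ and $y$ are joined by an undirected, possibly empty, path of near transitions $e'$ that all satisfy $g_{2^j}(e')\ge2^\ell g_{2^j}(e)$.*

*The octave is $(u,\ell)$-*critical *if (a) some state is neither near nor far, or (b) some rare transition is not harmless.*

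Here $2^{-u}$ stands for the fraction of time spent on roll-outs, and $2^\ell$ is a safety margin.

**Example 1** *In the two-room MDP with a small leak $q$, the zero-reward absorbing state has roll-out time about $1/q$. Apart from the first $u+\ell+O(1)$ octaves, the critical ones are those with $2^{-\ell}/q\lesssim2^j\lesssim2^{u+\ell}/q$.*

## 3. The SCOUT Algorithm

### 3.1 High-level Description of SCOUT

**SCOUT** (Simulate and Commit Over Unknown Time-scales) spends at most $N$ steps on roll-outs from $s_1$ and then trusts its empirical model. The attainable accuracy is unknown, so the budget is shared among accuracy levels.

**Algorithm 1** (SCOUT, with horizon $T$ and integer budget $N\le T$)

1. For each level $k=1,2,\dots$ with $2^{10k}\le N$:
   - Set $\delta=2^{-k}$, $m=\delta^{-4}$, $\tau=\delta^{10}N$ and $\beta=\tau/(1+\tau)$.
   - Run $\delta^{-8}$ trials, as described below. Abandon the level once it has used $\lfloor\delta N\rfloor$ steps of $M^\circ$.
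2. Form the empirical MDP $\widehat M=(\widehat\mu,\widehat p)$ from all the data.
3. Execute an optimal $(T-N)$-step policy of $\widehat M$. Act arbitrarily in any remaining steps.

### 3.2 Details of SCOUT

**Estimates** The estimates $\widehat\mu,\widehat p$ are sample means over all data collected so far. An unsampled pair is treated as a self-loop with reward 0.

A transition is *known* in a trial if it was seen at least $m$ times before the trial. Let $\tilde p$ be the kernel that gives each known transition its empirical probability, leaves the remaining mass in place, and includes the restart action.

**Trials** A trial draws a target $(s,a)$ uniformly from $\mathcal S\times\mathcal A$ and solves

$$v(s)=1,\qquad v(x)=\beta\max_{a'}\sum_y\tilde p(y|x,a')\,v(y)\quad(x\ne s),\tag{2}$$

where the maximum includes restart. Let $\pi$ play $a$ in $s$ and a maximizer of (2) elsewhere. The trial follows $\pi$ in $M^\circ$ from $s_1$, ending with probability $1-\beta$ before each step. Its expected length is $\tau$.

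There are at most $N$ trials in total, so the running time is polynomial in $S$, $A$ and $T$.

## 4. Performance Guarantees

**Theorem 2 (Few horizons are hard)** *Let $M$ be any MDP, $u\ge0$ an integer, $\varepsilon\in(0,1]$ and $k=\lceil\log_2(100S^2A/\varepsilon)\rceil$. At most*

$$(SA+2S-1)\big(\sqrt u+10\sqrt k\big)^2$$

*octaves are $(u,11k)$-critical. If $T$ lies in any other octave and $2^{-u}T\le N\le T$, then SCOUT with budget $N$ satisfies*

$$\mathfrak R_T\le N+\varepsilon T.$$

The algorithm does not take $\varepsilon$ as an input, so the bound can be integrated over $\varepsilon$.

**Corollary 3** *In every MDP:*

*(a) With budget $N_T=\lceil T/(1+\ln T)\rceil$, SCOUT satisfies, for all $n\ge16$,*

$$\mathfrak I_n\le S(A+2)\Big(\sqrt{\ln(3\ln n)}+10\sqrt{\ln(544S^2A)}\Big)^2 .$$

*(b) With budget $N_T=\lceil\varepsilon T/4\rceil$, it satisfies $\mathfrak H_\varepsilon=O(SA\ln(SA/\varepsilon))$.*

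**Theorem 4 (Lower bounds)** *Let $K=(S-1)(A-1)$ and fix any learner.*

*(a) For each $n\ge16$ there is an MDP in which*

$$\mathfrak I_n\ge K\big(\ln\ln n-3\ln\ln\ln n-2\ln K-9\big).$$

*(b) For each $\varepsilon\in(0,1)$ there is an MDP in which the horizons $T\le(2/\varepsilon^2)^{K+2}$ with $\rho_T>\varepsilon$ have logarithmic length at least $\frac K2\ln\frac1{3000K\varepsilon}$.*

Write $\mathfrak I_n^\star$ and $\mathfrak H^\star_\varepsilon$ for the infimum over learners of the supremum over MDPs. Then

$$(S-1)(A-1)\ \le\ \liminf_{n\to\infty}\frac{\mathfrak I^\star_n}{\ln\ln n}\ \le\ \limsup_{n\to\infty}\frac{\mathfrak I^\star_n}{\ln\ln n}\ \le\ S(A+2),$$

and the ratio of the two constants tends to 1 as $S$ and $A$ grow. Moreover, for an absolute constant $c_0$,

$$\mathfrak I_n^\star=\Theta(SA\ln\ln n)\ \text{ if }\ln n\ge(SA)^{c_0},\qquad\mathfrak H_\varepsilon^\star=\Theta\big(SA\ln\tfrac1\varepsilon\big)\ \text{ if }\varepsilon\le(SA)^{-c_0}.$$

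**Remark 5** *Take $\varepsilon=n^{-c/(SA)}$ with $c$ small in Corollary 3(b), and $(2/\varepsilon^2)^{K+2}=n$ in Theorem 4(b). For large $n$, the best relative regret that can be guaranteed at 99% of the horizons up to $n$, counted by logarithmic length, is thus $n^{-\Theta(1/(SA))}$.*

**Remark 6** *SCOUT requests all its roll-outs before its first action. The proof of Theorem 4 applies even if a simulated step may query any state-action pair at any time. To the precision above, neither the timing nor the starting point of the queries helps.*

**Remark 7** *The nearly linear cost paid by SCOUT is necessary. There is a deterministic MDP such that every learner with regret $O(T^{1-c})$ in it, for some $c\in(0,1]$, has $\sup_M\mathfrak I_n=\Omega(\ln n)$; see Section 6.2. So no learner combines Corollary 3(a) with $\sqrt T$ regret in all well-behaved MDPs.*

**Overview of the proof** We count critical octaves with a potential built from a maximum spanning forest and the playing frequencies of the pairs (Section 5.2). The trials estimate every transition of small roll-out time to a small relative error (Section 5.3). Outside critical octaves, empirical value functions hardly change across the remaining near transitions (Section 5.4). A simulation argument then bounds the regret (Section 5.5).

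## 5. Regret Analysis (Proof of Theorem 2 and Corollary 3)

Throughout, $k$ is as in Theorem 2 and $\delta,m,\tau,\beta$ are the parameters of level $k$. Thus $\delta\le\varepsilon/(100S^2A)$.

### 5.1 Preliminary results

**Lemma 8** *If a policy started in $s$ observes the state or transition $z$ within $t$ steps with probability $P>0$, then $d(z)\le(d(s)+t)/P$. Moreover, for $e=(s,a,y)$,*

$$d(e)\le(d(s)+t)\big(1+1/g_t(e)\big).\tag{3}$$

**Proof** Repeat the following attempt: restart, go to $s$ as fast as possible, and follow the policy for $t$ steps. The attempts are i.i.d., have mean duration $d(s)+t$ and succeed with probability at least $P$. Wald's identity gives the first claim, with the first restart accounting for the 1 in the definition of $d(z)$.

For a policy attaining $G_t(s,a)$, conditioning on the first occurrence of $e$ gives $g_t(e)\le P(1+g_t(e))$. This yields (3). ∎

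Draw in advance an i.i.d. sequence of outcomes for each pair, and let the roll-outs read these in order.

**Lemma 9** *There is an event $\Omega$ of probability at least $1-4S^2A\delta$ on which, at all positive sample sizes:*

1. *$\widehat p_e\le p_e/\delta$ for every transition;*
2. *$|\widehat p_e-p_e|\le\delta p_e$ for every transition seen at least $m$ times;*
3. *$|\widehat\mu-\mu|\le\delta$ for every pair sampled at least $m$ times.*

**Proof** Sample means $\bar X_i$ of i.i.d. variables $X\ge0$ form a reverse martingale. By Doob's inequalities,

$$\mathbb P\big(\sup_i\bar X_i\ge x\big)\le\frac{\mathbb EX}x,\qquad\mathbb P\big(\sup_{i\ge i_0}|\bar X_i-\mathbb EX|\ge x\big)\le\frac{\operatorname{Var}X}{i_0x^2}.$$

So each instance of items 1 and 3 fails with probability at most $\delta$.

For item 2, let $i_0=\lceil\delta m/p_e\rceil$. By Markov's inequality, $e$ occurs $m$ times in the first $i_0-1$ samples with probability at most $\delta$. A deviation of $\delta p_e$ at some $i\ge i_0$ has probability at most $1/(\delta^3m)=\delta$. A union bound concludes. ∎

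For $f\ge0$, define $\Phi_f(z)=\sum_x(f(x)-f(z))^+$. It takes values in $[0,S\|f\|_\infty]$.

**Lemma 10** *In an MDP with $S$ states, let $4S\delta\le1$ and $c\ge0$. At any pair where $Lf\le c+\delta\Gamma f$, we have $\Gamma f\le4L\Phi_f+4Sc$.*

**Proof** At $(s,a)$, the term $x=s$ of $\Phi_f$ contributes $(\Gamma f-Lf)/2$ to $L\Phi_f$. Every other term is a convex, nonincreasing, 1-Lipschitz function of $f$, so by Jensen's inequality it contributes at least $-(Lf)^+$. Hence

$$\Gamma f\le2L\Phi_f+2S(Lf)^+\le2L\Phi_f+2Sc+\tfrac12\Gamma f.\qquad∎$$

### 5.2 Number of critical octaves

**Lemma 11** *At most $(SA+2S-1)(\sqrt u+3\sqrt\ell)^2$ octaves are $(u,\ell)$-critical.*

**Proof** Each state is neither near nor far in at most $u+2\ell$ octaves. So at most $S(u+2\ell)$ octaves are of type (a). We now count those of type (b).

**Step 1: a constraint on rare transitions.** Let $e=(s,a,y)$ be near at octave $j$, and put $i=\lceil\log_2d(s)\rceil\le j-u-\ell$. Define

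$$w_j(e)=\log_2g_{2^j}(e),\qquad\psi_j(s,a)=\log_2\frac{G_{2^i}(s,a)/2^i}{G_{2^j}(s,a)/2^j}.$$

The quantity $\psi_j$ records how much the playing frequency of $(s,a)$ has dropped since scale $2^i$. By (1), $\psi_j\ge0$, and both quantities are nondecreasing in $j$. Also,

$$w_j(e)+\psi_j(s,a)=\log_2g_{2^i}(e)+j-i.\tag{4}$$

With $t=2^i$, inequality (3) gives $d(e)\le2^{i+1}+2^{j+1-w_j(e)-\psi_j(s,a)}$. Therefore

$$e\text{ is rare}\quad\Longrightarrow\quad w_j(e)+\psi_j(s,a)<u+\ell.\tag{5}$$

**Step 2: a potential.** Fix an integer $b>\ell$. Let $C=u+2\ell+b$ and $[x]=\min\{x^+,C\}$. View the near transitions as edges of an undirected multigraph on $\mathcal S$, with weights $[w_j(e)+\ell]$. Let $F_j$ be the maximal weight of a forest in it, and set

$$\Psi_j=F_j+\sum_{(s,a)\text{ near}}[\psi_j(s,a)].$$

A near state stays near at later octaves, so $\Psi_j$ is nondecreasing. It lies in $[0,(SA+S-1)C]$.

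**Step 3: type (b) raises the potential.** Let $e=(s,a,y)$ be rare and not harmless at octave $j$. Then $y\neq s$ and $w_j(e)+\ell>0$. By (5), both $w_j(e)+\ell$ and $\psi_j(s,a)$ are below $u+2\ell$. By (4), neither is truncated between octaves $j$ and $j+b$.

Take a maximum-weight forest at octave $j$. If it does not contain $e$, it contains a path from $s$ to $y$, because $e$ has positive weight. As $e$ is not harmless, some edge $e'$ of this path has $w_j(e')<w_j(e)+\ell$. Exchange $e'$ for $e$.

In either case we have a forest that contains $e$ and has weight at least $F_j-\ell$. Evaluating it at octave $j+b$ gives $F_{j+b}\ge F_j-\ell+w_{j+b}(e)-w_j(e)$. Together with (4),

$$\Psi_{j+b}-\Psi_j\ge b-\ell.$$

**Step 4: summation.** Since $\sum_j(\Psi_{j+b}-\Psi_j)\le b\sup_j\Psi_j$, at most $(SA+S-1)\,bC/(b-\ell)$ octaves are of type (b). For $b=\ell+\lceil\sqrt{\ell(u+3\ell)}\rceil$,

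$$\frac{bC}{b-\ell}\le u+4\ell+1+2\sqrt{\ell(u+3\ell)}\le(\sqrt u+3\sqrt\ell)^2.$$

Adding the octaves of type (a) proves the lemma. ∎

As $3\sqrt{11}<10$, this proves the first claim of Theorem 2.

### 5.3 What the roll-outs reveal

**Lemma 12** *Let $N\ge\delta^{-10}$. With probability at least $1-5S^2A\delta$, the event $\Omega$ holds and SCOUT sees every transition with $d(e)\le\tau$ at least $m$ times.*

**Proof** The trials of level $k$ have expected total length $\delta^2N$, so the level is cut short with probability at most $\delta$. We may therefore analyze it without the cut.

Let $E_i$ be the event that, at the start of trial $i$, all known transitions satisfy $|\widehat p_e-p_e|\le\delta p_e$ and some transition with $d(e)\le\tau$ is unknown. We show that, given any history in $E_i$, the trial meets an unknown transition with probability at least $1/(6S^2A^2)$.

**Step 1: an auxiliary MDP.** By Jensen's inequality, some policy meets an unknown transition during the trial with probability at least $\beta^\tau\ge1/3$. So for some pair $(s,a)$, the first unknown transition under this policy comes from $(s,a)$ with probability at least $1/(3SA)$.

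Define $M'$ by adding absorbing states *win* and *end* to $M^\circ$. Each step from $\mathcal S$ leads to *end* with probability $1-\beta$. Otherwise it follows $M^\circ$, except that unknown transitions from $(s,a)$ lead to *win* and all other unknown transitions stay in place.

Couple $M'$ with the trial up to the first unknown transition. This shows two things:

- The optimal winning probability in $M'$ is at least $1/(3SA)$.
- Every policy meets an unknown transition in the trial with at least its winning probability.

The problem is discounted, so some stationary deterministic policy $\pi^\star$ is optimal. It must play $a$ in $s$.

**Step 2: the trial policy is nearly optimal.** Let $v,\pi$ be given by (2) for the target $(s,a)$. In this step $L,\Gamma$ refer to $M'$. Let $\tilde L$ be $L$ with $p_e$ replaced by $\widehat p_e$ for each known $e$, so that $|Lf-\tilde Lf|\le\delta\Gamma f$.

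Put $f=cv$ on $\mathcal S$, $f(\textit{win})=1$ and $f(\textit{end})=0$. The quantity $\tilde Lf(s,a)$ is nonnegative for $c=0$ and negative for $c=1$. Choose $c\in[0,1]$ so that it vanishes. For $x\ne s$,

$$\tilde Lf(x,a')=c\Big(\beta\sum_y\tilde p(y|x,a')v(y)-v(x)\Big).$$

Thus $\tilde Lf\le0$ along $\pi^\star$ and $\tilde Lf=0$ along $\pi$. Lemma 10, applied with $S+2\le2S$ states, gives $\mathbb E\sum_t\Gamma f\le4\,\mathbb E\sum_tL\Phi_f\le8S$ under both policies.

The winning probability equals $f(s_1)+\mathbb E\sum_tLf$. It is therefore at most $f(s_1)+8S\delta$ for $\pi^\star$ and at least $f(s_1)-8S\delta$ for $\pi$. So $\pi$ wins with probability at least

$$\frac1{3SA}-16S\delta\ge\frac1{6SA}.$$

The target $(s,a)$ is drawn with probability $1/(SA)$, which proves the claim.

**Step 3: counting.** At most $S^2Am$ trials meet an unknown transition, since each of them increases a count that was below $m$. Hence $\sum_i\mathbb P(E_i)\le6S^4A^3m$.

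If $\Omega$ holds and some transition with $d(e)\le\tau$ is still unknown at the end, then all $\delta^{-8}$ events $E_i$ hold. This has probability at most $6S^4A^3\delta^4\le\delta$. The total failure probability is at most $4S^2A\delta+2\delta\le5S^2A\delta$. ∎

### 5.4 Dealing with rare transitions

Let $\ell=11k$ and $\theta=2^{-\ell}=\delta^{11}$. Let $T$ lie in a non-critical octave $j$, put $H=2^j<2T$, and let $N\ge2^{-u}T$.

The state $s_1$ is not far, so it is near. Consequently $N\ge2^{j-u-1}\ge\delta^{-10}$, and

$$\tau\ge\frac{2^{j-u-\ell}}{2\delta}\ge4S\,2^{j-u-\ell}.$$

So every near transition that is not rare has $d(e)\le\tau$. The same holds for the most likely transition of each near pair, for which Lemma 8 gives $d(e)\le S(d(s)+1)$.

From now on, fix roll-out data in the event of Lemma 12, and let $\widehat L$ be the operator $L$ of $\widehat M$. At every near pair and for every $f$,

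$$|\widehat\mu-\mu|\le\delta,\qquad|Lf-\widehat Lf|\le\delta\Gamma f+Uf,\qquad Uf(s,a):=\frac1\delta\sum_{e=(s,a,y)\text{ rare}}p_e|\nabla_ef|.\tag{6}$$

By Lemma 8, under any policy started in a near state,

$$\mathbb P(\text{a far state is reached within }H\text{ steps})\le2S\theta\le\delta.\tag{7}$$

**Lemma 13** *If $f:\mathcal S\to[0,H]$ satisfies $\widehat Lf\le1$, then $g_H(e)|\nabla_ef|\le32S^2\theta H$ for every rare $e$.*

**Proof** Let $\xi$ and $\zeta$ be the maxima of $g_H(e)|\nabla_ef|$ over rare and over near transitions, respectively. We bound each in terms of the other.

Fix a near transition $e=(s,a,y)$ and run, from $s$, a policy attaining $G_H(s,a)$. Let $\sigma\le H$ be the number of steps made until a far state is reached or time runs out. These steps use only near pairs. By (6) and Lemma 10, each of them satisfies

$$\Gamma f\le4L\Phi_f+4S(1+Uf).\tag{8}$$

By the definition of $g_H$, we have $\mathbb E\sum_{t\le\sigma}Uf\le S^2A\xi/\delta$. The terms $L\Phi_f$ telescope in expectation, so

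$$\mathbb E\sum_{t\le\sigma}\Gamma f\le8SH+4S^3A\xi/\delta.$$

By (7), the expected number of plays of $(s,a)$ after step $\sigma$ is at most $\delta G_H(s,a)$. The left side is therefore at least $\frac12g_H(e)|\nabla_ef|$, and

$$\zeta\le16SH+8S^3A\xi/\delta.$$

Now let $e$ be rare. It is harmless, since the octave is not critical. If $g_H(e)\le\theta$, then $g_H(e)|\nabla_ef|\le\theta H$. Otherwise its endpoints are joined by fewer than $S$ near transitions $e'$, each with $|\nabla_{e'}f|\le\zeta/g_H(e')\le\theta\zeta/g_H(e)$. Thus

$$\xi\le\theta\max\{H,S\zeta\}\le16S^2\theta H+8S^4A\delta^{10}\xi.$$

Since $8S^4A\delta^{10}\le1/2$, the claim follows. ∎

### 5.5 Upper bound on the regret

#### 5.5.1 Regret at a non-critical horizon

Let $T'=T-N$ and $f_t=\widehat V_{T'-t}$, where $\widehat V_i$ is the optimal $i$-step value of $\widehat M$. Then $0\le f_{t-1}-f_t\le1$, and

$$\widehat\mu(x,a)+\widehat Lf_t(x,a)\le f_{t-1}(x)-f_t(x),\tag{9}$$

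with equality for the action of SCOUT. In particular $\widehat Lf_t\le1$, so Lemma 13 and (8) apply to every $f_t$ with $t\ge1$.

Run any policy in $M$ for $T'$ steps from $s_1$. Write $(x_t,a_t)$ for its trajectory, and define $\sigma\le T'$ as before. The bound of Lemma 13 is uniform in $t$, so

$$\mathbb E\sum_{t\le\sigma}Uf_t\le32S^4A\delta^{10}H\le\delta H.$$

Since $|\Phi_{f_{t-1}}-\Phi_{f_t}|\le S$, telescoping gives $\mathbb E\sum_{t\le\sigma}L\Phi_{f_t}\le2SH$. Hence (8) gives $\mathbb E\sum_{t\le\sigma}\Gamma f_t\le16SH$, and (6) yields

$$\mathbb E\sum_{t\le\sigma}\big(|\mu-\widehat\mu|+|Lf_t-\widehat Lf_t|\big)\le(16S+2)\delta H.\tag{10}$$

Next,

$$\mathbb E\Big[\sum_{t\le\sigma}\mu(x_t,a_t)+f_\sigma(x_{\sigma+1})\Big]-f_0(s_1)=\mathbb E\sum_{t\le\sigma}\Big((\mu+Lf_t)(x_t,a_t)+f_t(x_t)-f_{t-1}(x_t)\Big).$$

The term in square brackets differs from $\sum_{t\le T'}\mu(x_t,a_t)$ only if $\sigma<T'$, and then by at most $H$. By (7), (9) and (10), every policy therefore earns at most $f_0(s_1)+18S\delta H$ in $T'$ steps. As (9) is an equality for the policy of SCOUT, that policy earns at least $f_0(s_1)-18S\delta H$.

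Finally, $V_T\le V_{T'}+N$. Accounting for the failure probability in Lemma 12,

$$\mathfrak R_T\le N+72S\delta T+5S^2A\delta T\le N+\varepsilon T.$$

This proves Theorem 2. ∎

#### 5.5.2 Summing over horizons

For Corollary 3(a), take $u=\lceil\log_2(1+\ln n)\rceil$, so that $N_T\ge2^{-u}T$ for all $T\le n$. We have

$$\rho_T\le N_T/T+\int_0^1\mathbb I\{\mathfrak R_T>N_T+\varepsilon T\}\,d\varepsilon.$$

The indicator vanishes for $T=1$. Writing $k(\varepsilon)$ for the integer of Theorem 2, we get

$$\mathfrak I_n\le\sum_{T\le n}\frac{N_T}{T^2}+(SA+2S-1)\ln2\int_0^1\big(\sqrt u+10\sqrt{k(\varepsilon)}\big)^2d\varepsilon.$$

The first sum is at most $3+\ln(1+\ln n)$. The integrand is concave in $k$. Moreover, $u\ln2\le\ln(3\ln n)$ and $\ln2\int_0^1k(\varepsilon)\,d\varepsilon\le\ln(544S^2A)$. Jensen's inequality gives (a).

For (b), apply Theorem 2 with accuracy $\varepsilon/2$ and $u=\lceil\log_2(4/\varepsilon)\rceil$. In a non-critical octave $s_1$ is near, so $T\ge2^u\ge4/\varepsilon$ and $N_T\le\varepsilon T/2$. Hence $\rho_T\le\varepsilon$ outside $O(SA\ln(SA/\varepsilon))$ octaves. ∎

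## 6. Lower Bounds (Proof of Theorem 4)

A learner with small regret must play the best action after little simulation, and a leak in that action then traps her. Leaks at widely separated scales do not interfere, so this can be repeated $K$ times.

### 6.1 A family of leaking MDPs

The states are $s_1=1,2,\dots,S-1$ and an absorbing state *hell* with reward 0. In each state $s<S-1$, one action moves to $s+1$ and pays 0. The remaining $K+1$ pairs outside hell are *arms*, numbered $0,\dots,K$. Fix $0<\Delta\le1/(K+1)$. Arm $i$ pays $r_i=1-i\Delta$. It leads to hell with probability $q_i$ and otherwise stays in place.

Fix integers $W\ge2$ and $Q\ge\max\{S,W\}$. For $h\ge2$, *window $h$* is the set $I_h$ of horizons in $(Q^h,WQ^h]$. The windows are disjoint, and each has logarithmic length in $[\ln W-1,\ln W]$.

Let $B=\{h_0<h_1<\cdots\}$ be a set of at most $K$ window indices. The MDP $M_B$ has $q_i=Q^{-h_i}$ for $i<|B|$ and $q_i=0$ otherwise. Write $B_h=B\cap[2,h)$.

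**Lemma 14** *Let $T\in I_h$, and let $\rho$ and $\rho'$ be the learner's relative regrets at horizon $T$ in $M_B$ and $M_{B_h}$.*

*(i) If $h\notin B$, then $\rho\ge\rho'-2W/Q$.*

*(ii) If $h\in B$, then $\rho\ge1-K\Delta-\dfrac{Q^h}T-\dfrac{2W}\Delta\Big(\rho'+\dfrac3Q\Big)$.*

**Proof** (i) The two MDPs differ only by leaks of probability at most $Q^{-h-1}$. Any $T$ steps, executed or simulated, can be coupled to agree with probability at least $1-W/Q$. So the optimal values differ by at most $TW/Q$, and so do the learner's expected rewards.

(ii) Let $i=|B_h|$. Let $Z$ be the expected number of time steps in $M_{B_h}$ at which the learner does not execute arm $i$, including all roll-out steps.

In $M_{B_h}$ the optimal value is at least $r_iT-S$. The arms below $i$ leak with probability at least $Q^{-(h-1)}$, so together they are executed at most $Q^{h-1}$ times in expectation. Every other step counted in $Z$ pays at most $r_i-\Delta$. The learner thus earns at most $r_iT-\Delta Z+Q^{h-1}$, and

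$$\Delta Z\le\rho'T+S+Q^{h-1}\le T(\rho'+2/Q).\tag{11}$$

Couple the runs in $M_B$ and $M_{B_h}$ until an arm numbered $i$ or higher first leaks. The probability that the runs separate through an arm above $i$ is at most $W/Q$. The probability that they separate through a simulated play of arm $i$ is at most $Q^{-h}Z$. In all other cases, either they never separate, or the learner is in hell in $M_B$ from the separation onwards.

Up to and including the separation, she executes arm $i$ at most $Q^h$ times and makes at most $Z$ other steps, both in expectation. Her expected reward in $M_B$ is therefore at most

$$Q^h+Z+T\big(Q^{-h}Z+W/Q\big)\le Q^h+(1+W)Z+TW/Q.$$

Arm $K$ never leaks, so the optimal value is at least $(1-K\Delta)T-S\ge(1-K\Delta-1/Q)T$. Combining these bounds with (11) proves (ii). ∎

### 6.2 Placing the leaks

We build $B$ by scanning the windows in increasing order. The decision at window $h$ depends only on $M_{B_h}$, which is already determined.

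**Proof of Theorem 4(a)** Let $\lambda=\ln\ln n\ge1$. We may assume that the claimed bound is positive. Then $\lambda\ge9$ and $\ln n\ge8000K^2\lambda^3$. Set

$$\Delta=\frac1{K\lambda},\qquad W=\Big\lfloor\frac{\ln n}{8K^2\lambda^3}\Big\rfloor,\qquad Q=\lfloor(\ln n)^2\rfloor,\qquad\iota=\frac1{KW\lambda}.$$

Then $\ln W\le\lambda$ and $Q\ge6KW^2\lambda^2\ge S$. At least $\ln n/(2\lambda)-3\ge K+\ln n/(4\lambda)$ windows lie in $[1,n]$. Scan them, and put $h$ into $B$ whenever

$$\sum_{T\in I_h}\rho_T(M_{B_h})/T\le\iota.$$

Stop if $|B|$ reaches $K$.

Suppose first that $|B|=K$. Since $\sum_{T>Q^h}Q^h/T^2\le1$, Lemma 14(ii) shows that each window in $B$ contributes to $\mathfrak I_n(M_B)$ at least

$$(\ln W-1)-K\Delta\lambda-1-\frac{2W\iota}\Delta-\frac{6W\lambda}{\Delta Q}\ \ge\ \ln W-6.$$

The claim follows from $W\ge\ln n/(16K^2\lambda^3)$.

Otherwise, at least $\ln n/(4\lambda)$ windows were rejected. By Lemma 14(i), each contributes at least $\iota-2W\lambda/Q\ge\iota/2$. Hence $\mathfrak I_n(M_B)\ge\ln n/(8KW\lambda^2)\ge K\lambda$. ∎

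**Proof of Theorem 4(b)** We may assume $3000K\varepsilon<1$. Take $\Delta=1/(4K)$, $W=\lfloor1/(128K\varepsilon)\rfloor$ and $Q=\lceil\varepsilon^{-2}\rceil$. Then $2W/Q\le\varepsilon$ and $3/Q\le\varepsilon$.

For $h=2,\dots,K+1$, consider the horizons in $(4Q^h,WQ^h]$. Their logarithmic length is at least $\ln(W/4)-1\ge\ln\frac1{3000K\varepsilon}$.

- If those with $\rho_T(M_{B_h})>2\varepsilon$ make up at least half of this length, leave $h$ out of $B$. By Lemma 14(i), they satisfy $\rho_T(M_B)>\varepsilon$.
- Otherwise put $h$ into $B$. By Lemma 14(ii), the remaining horizons satisfy $\rho_T(M_B)\ge\frac12-24KW\varepsilon\ge\frac5{16}>\varepsilon$.

So at least half of each of these $K$ intervals is hard. All of them lie below $Q^{K+2}\le(2/\varepsilon^2)^{K+2}$. ∎

**Proof of Remark 7** Fix $\Delta=1/(4K)$, and suppose that the regret in the deterministic MDP $M_\emptyset$ is $O(T^{1-c})$. Take $Q=\lfloor n^{1/3}\rfloor$, $W=\lfloor Q^{c/2}\rfloor$ and $B=\{2\}$. On $I_2\subset[1,n]$ we have $W(\rho'+3/Q)=o(1)$, so Lemma 14(ii) gives $\rho_T(M_B)\ge\frac34-Q^2/T-o(1)$. Hence $\mathfrak I_n(M_B)=\Omega(\ln W)=\Omega(\ln n)$. ∎

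## 7. Conclusion

Structural assumptions are needed to learn with active roll-outs at a prescribed horizon, but at most horizons they can be dropped. Every finite MDP has at most about $SA$ hard time scales, and no learner can guarantee substantially fewer. Away from those scales, a small fraction of one lifetime spent on simulation suffices to act almost optimally for the rest of it.

**Perspective** The constant in front of $\ln\ln n$ is determined only up to $O(S+A)$, and its exact value remains open. We have also not optimized the margin $2^\ell$, which is a polynomial of high degree in $SA/\varepsilon$. It affects only lower-order terms of $\mathfrak I_n$ as $n\to\infty$, but it would have to be reduced for the bounds to be informative at practical horizons.

## References

A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5(3), 2013.

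M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.

V. Kosoy. Delegative reinforcement learning: learning to avoid traps with a little help. arXiv:1907.08461, 2019.

Y. Li, R. Wang, and L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. arXiv:2111.00633, 2021.

O.-A. Maillard, T. Mann, R. Ortner, and S. Mannor. Active roll-outs in MDP with irreversible dynamics. HAL preprint hal-02177808, 2019.

C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65:109–120, 1993.

B. Plaut et al. Safe learning under irreversible dynamics via asking for help. arXiv:2502.14043, 2025.

M. Qiao and G. Valiant. A theory of selective prediction. In *Conference on Learning Theory*, 2019.

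E. Solan. Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability*, 16:831–845, 2003.

G. Zamir, M. Zurek, and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

Z. Zhang, X. Ji, and S. S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. In *Conference on Learning Theory*, 2022.

R. Zhou, Z. Zhang, M. Fazel, and S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

M. Zurek and Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. arXiv:2403.11477, 2024.
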